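# Run-Time Analysis of Paired Crossover along a Fixed Pedigree: Noisy Onemax with a Logarithmic Population

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paired-crossover evolutionary algorithm applies uniform crossover to two strings and keeps the fitter of two complementary children. With random mating it is known to solve onemax with Gaussian noise of variance $n$ in $O(n\log^2 n)$ evaluations, using of order $\sqrt n\log n$ strings. We ask how many strings are needed when the schedule of matings can be chosen freely but must be fixed before the run. We construct a schedule that holds $O(\log^3 n)$ strings and solves the same problem with high probability in $O(n\log^{1.59}n)$ evaluations. For each fixed $\varepsilon>0$, $O(\log n)$ strings suffice for $O(n^{1+\varepsilon})$ evaluations, and $(1+\varepsilon)\log_2n$ strings suffice for polynomially many. The leading constant 1 is optimal. In contrast, a generational scheme that gives all strings the same expected number of children needs $\Omega(\sqrt n\log n)$ strings to converge to the optimum with probability $1-1/n$.

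**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** Population size; pedigree; uniform crossover; noisy optimisation.

## 1. INTRODUCTION

This paper examines whether an evolutionary algorithm (EA) that uses only crossover and selection needs a large population to overcome heavy noise. Our starting point is the paired-crossover EA (PCEA) of Prügel-Bennett, Rowe and Shapiro [11]. They showed that it solves onemax with Gaussian noise of variance $n$ in $O(n\log^2n)$ evaluations with a population of size $c\sqrt n\log n$, and they attributed this partly to averaging over the population. An unusual feature of the PCEA is that selection only ever compares siblings. Its pedigree, the record of who mates with whom, is therefore independent of fitness and could be written down in advance. It is natural to ask what the best pedigree can achieve.

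Population sizes that grow in proportion to the standard deviation of the fitness are familiar from the gambler's ruin model of Harik et al. [4]. Witt [15] found a transition at $\sqrt n\log n$ for the univariate marginal distribution algorithm on noise-free onemax, below which it relies on artificial borders for its frequencies. Logarithmic populations protect mutation-based EAs against much milder noise, which flips a constant number of bits on average [1]. For heavy noise, the compact genetic algorithm runs in polynomial time [3], and bitwise voting needs only $O(n\log n)$ evaluations at variance of order $n$ [13]. Both are economical in memory, but they achieve this by keeping a numerical tally for every site. A hill-climber with resampling stores few strings but takes around $n^2$ evaluations [11]. We know of no earlier near-linear bound at variance $n$ for an EA that keeps $o(\sqrt n)$ strings and no tallies.

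We make two contributions. The first is to show that changing only the pedigree reduces the population exponentially. At variance $n$, a pedigree holding $O(\log^3n)$ strings finds the optimum with probability $1-1/n$ in $O(n\log^{1.59}n)$ evaluations, which also improves the run-time bound of [11]. At the price of a longer, still polynomial, run, the population can be brought down to $(1+\varepsilon)\log_2n$. About $\log_2n$ random strings are needed merely to contain a 1 at every site, so to first order the noise then costs no population at all. Our pedigrees use no mutation, store no fitness values and never inspect a string. They do keep some strings for a long time, and they depend on $n$ and on an upper bound for the scale of the noise. The noise need not be Gaussian or have any moments.

The second contribution identifies where the figure $\sqrt n\log n$ comes from. Under Gaussian noise of variance $n$, any generational scheme that treats its members equally as parents needs a population of this order to converge with probability $1-1/n$. This holds whatever its spatial structure.

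Several ingredients have a history. Selecting in separate lines and then crossing them goes back at least to Robertson [12]. We nest this procedure in the pattern of the diamond hierarchical lattice [2]. To reduce errors we use von Neumann's majority recursion [14], in a three-gate form found in work of Kleitman, Leighton and Ma [6]. Our smallest pedigree waits for rare runs of events, as in the finite-memory tests of Hellman and Cover [5]. That population structure can amplify selection is known from evolutionary graph theory [7], and our lower bound for equal treatment is a relative of Maruyama's invariance principle [8].

Section 2 collects the tools and defines pedigrees. Section 3 builds pedigrees that amplify a small selective bias using few strings. Section 4 applies them to onemax with noise and proves the lower bounds. Section 5 concludes.

## 2. BACKGROUND MATERIAL

We first state two known inequalities and then describe the algorithms under study. Logarithms are natural unless a base is shown, and $n$ is assumed sufficiently large.

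### 2.1 Proof Tools

Both inequalities are needed only for lower bounds. Write $\|x\|$ for the number of ones in $x$. The following is a consequence of Theorem 2.7 of Pemantle [9], which shows that distributions of this form are negatively associated.

**THEOREM 1.** *Let $X\in\{0,1\}^d$ satisfy $\mathbb P(X=x)=w(\|x\|)$, where $w$ is a positive log-concave sequence. Then for non-negative increasing functions $g_1,\dots,g_d$,*

$$\mathbb E\Big[\prod_i g_i(X_i)\Big]\le\prod_i\mathbb E[g_i(X_i)].$$

◇

We also use Pinsker's inequality [10] in the following form. If $m$ independent fair coins are replaced by coins with success probability $\frac12+b$, then the probability of any event changes by at most

$$b\sqrt{2m}.\tag{1}$$

This holds because each coin contributes relative entropy at most $4b^2$.

### 2.2 Paired Crossover along a Pedigree

A *mating* of $x,y\in\{0,1\}^n$ is the basic step of the PCEA. Independently at each site, a fair coin decides which of two children receives the bit of $x$, and the other child receives the bit of $y$. Each child is evaluated once, with fresh noise. The child with the larger observed fitness survives, with ties broken at random. We denote the survivor by $x\otimes y$. Note that $x\otimes x=x$.

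A *pedigree* with *population* $P$ works on registers $R_1,\dots,R_P$, which initially hold independent uniformly random strings, the *founders*. It is a list of instructions

$$R_c\leftarrow R_a\otimes R_b$$

together with a designated output register. Its *size* is the number of instructions, which is half the number of evaluations. The population counts every string in memory except the two children currently being compared. The list may be drawn at random, independently of the strings and the noise.

A problem has *bias at least $s$* if, for all parents and every site at which they differ, the survivor has a 1 at that site with probability at least $\frac12+s$. Since mating treats 0 and 1 symmetrically, taking the target to be the all ones string loses no generality.

In the *one-site model with bias $s$*, each register holds a single bit and the founders are fair coins. An instruction writes a 1 with probability $\kappa=0$, $\frac12+s$ or $1$, according as its parents contain zero, one or two ones. Let $q(s)$ be the probability that the output is 0.

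We build pedigrees from *gadgets*. A gadget has two input registers, which it only reads, and some further registers, its *workspace*, which it writes before reading. One of these holds the output. In the one-site model, equal inputs are always returned unchanged. The gadget *turns $s$ into $s'$* if, with bias $s$, it outputs 1 with probability at least $\frac12+s'$ on each of the inputs $(0,1)$ and $(1,0)$. We then also say that its *error* is at most $\frac12-s'$.

A gadget can be substituted for every mating of another pedigree or gadget. Each use makes its own random choices. All uses share one workspace, and after each use we exchange the names of its output register and $R_c$. Under substitution, therefore, sizes multiply and workspaces add.

**THEOREM 2.** *(a) On a problem with bias at least $s$, a pedigree outputs the all ones string with probability at least $1-nq(s)$.*

*(b) Suppose a gadget that turns $s$ into $s'$ is substituted into a pedigree. From any initial bits, the new pedigree with bias $s$ is at least as likely to output 1 as the old pedigree with bias $s'$.* ◇

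PROOF. By averaging, we may take the outer pedigree to be fixed. Let $\varphi_t(y)$ be the probability that the one-site model outputs 1, given register contents $y$ after $t$ instructions. If the next instruction writes to $R_c$, then

$$\varphi_t(y)=\kappa\,\varphi_{t+1}(y^{c\to1})+(1-\kappa)\,\varphi_{t+1}(y^{c\to0}),\tag{2}$$

where the superscript gives the new value of $y_c$. Since $\kappa$ is increasing in $y$, backward induction shows that every $\varphi_t$ is increasing. Hence $\varphi_t$ is a submartingale along any process that writes a 1 with conditional probability at least $\kappa$.

The bits at one site of the real algorithm form such a process, whatever happens at the other sites. A union bound over sites gives (a). The substituted pedigree, observed between uses of the gadget, is such a process for bias $s'$. This gives (b). □

For a random pedigree, $q(s)$ is an average over fixed pedigrees, so at least one of them does as well. The random choices of parents below can thus be frozen once, for all problems with bias at least $s$.

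## 3. AMPLIFYING A SMALL BIAS

A gadget with negligible error computes the bitwise OR of its inputs, and the OR of slightly more than $\log_2n$ founders is very likely to be the all ones string. Our task is to build such a gadget with little workspace.

### 3.1 Nested Lines

A *generation* takes a pool of strings and produces a *bank* of $k$ strings. Each is obtained by mating two members of the pool, drawn independently and uniformly with replacement. In the one-site model, if the pool has a proportion $p$ of ones, the new bits are independent and equal 1 with probability

$$p^2+2p(1-p)\left(\tfrac12+s\right)=p+2sp(1-p).\tag{3}$$

The idea of the construction is as follows. Over $t$ generations near $p=\frac12$, the proportion of ones gains about $ts/2$ and acquires a variance of about $t/(4k)$. A constant gain therefore seems to require $k$ of order $1/s$. However, running a procedure twice in succession doubles both the gain and the variance, while pooling two independent lines halves the variance. Four calls thus double the gain and leave the variance almost unchanged. The lines can be bred one after the other in the same registers.

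Fix an integer $h\ge1$ and put $k=16h^2$. For a pool $B$, define procedures $L_j$ recursively.

- $L_0(B)$ runs $h$ successive generations starting from $B$ and returns the last bank.
- $L_{j+1}(B)$ computes $B_1=L_j(L_j(B))$ and then, independently, $B_2=L_j(L_j(B))$. It returns one generation bred from the pool $B_1\cup B_2$.

The *nested-lines gadget* applies $L_h$ successively $h$ times, starting from the pool formed by its two inputs. It outputs the first string of the last bank. Put

$$A_h=h\big((h+1)2^h-1\big)\ge h^22^h.$$

**THEOREM 3.** *The nested-lines gadget has size at most $32A_h^2$ and workspace at most $80h^3$. If $A_hs\le\frac14$, it turns $s$ into $A_hs/5$.* ◇

PROOF. The number $g_j$ of generations in $L_j$ satisfies $g_0=h$ and $g_{j+1}=4g_j+1$, so $g_h\le2h4^h$. The size is $khg_h\le32h^44^h\le32A_h^2$.

Apart from its input, $L_0$ holds at most two banks at a time. While a call of $L_j$ is running, $L_{j+1}$ holds at most two further banks, namely $B_1$ and the intermediate bank of the current line. Its final generation involves three banks. Hence $L_h$ holds at most $2h+2$ banks. With one more bank for its input, the workspace is at most $(2h+3)k\le80h^3$.

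Now run the one-site model on unequal inputs, so that the first pool has proportion $\frac12$. Number the banks in order of creation. Let $p_r$ be the proportion of ones in bank $r$, and $\bar p_r$ the proportion in the pool from which it was bred. By equation (3),

$$p_r=\bar p_r+f_r+\xi_r,\qquad f_r=2s\bar p_r(1-\bar p_r)\in[0,s/2],$$

where the $\xi_r$ are martingale differences with $\mathbb E[\xi_r^2]\le1/(4k)$.

Consider a walk that starts at bank $t$ and repeatedly moves to the bank from which the current one was bred. Where two banks were pooled, it chooses between them with equal probability. It stops on reaching the first pool, which we do not count as a bank. Let $G(t,r)$ be the probability that it visits bank $r$, with $G(t,t)=1$. These numbers are deterministic, and induction on $t$ gives

$$p_t-\tfrac12=\sum_rG(t,r)f_r+\sum_rG(t,r)\xi_r.\tag{4}$$

We need the sum of the coefficients and the sum of their squares.

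A walk that crosses a call of $L_j$ visits exactly $a_j$ of the banks created in it, where $a_0=h$ and $a_{j+1}=2a_j+1$. Thus $a_j=(h+1)2^j-1$, and a walk from the final bank visits exactly $A_h$ banks. Every bank lies on such a walk. Therefore

$$\sum_rG(t,r)\le A_h,\quad\text{with equality for the final bank.}\tag{5}$$

Next restrict $\sum_rG(t,r)^2$ to the banks created in one call of $L_j$. Let $v_j$ be its value when $t$ is the output of the call, and $u_j$ its maximum over all $t$ in the call. We have $u_0=v_0=h$. From the output of $L_{j+1}$, each of the four sub-calls is crossed with probability $\frac12$. Hence

$$v_{j+1}=1+4\cdot\tfrac14v_j,\qquad\text{so}\qquad v_j=h+j.$$

A walk that starts inside a sub-call crosses at most one other sub-call, so $u_{j+1}\le\max(v_{j+1},u_j+v_j)=u_j+v_j$. This gives $u_h\le h+\sum_{j<h}(h+j)\le2h^2$. For the whole gadget and every $t$,

$$\sum_rG(t,r)^2\le u_h+(h-1)v_h\le4h^2.\tag{6}$$

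By (5), the first sum in (4) lies between 0 and $A_hs/2\le\frac18$. By (6) and the orthogonality of the $\xi_r$, the second sum has mean square at most $4h^2/(4k)=\frac1{16}$. Thus $\mathbb E[(p_t-\frac12)^2]\le(\frac18+\frac14)^2=\frac9{64}$ for every bank, and by convexity the same bound holds for every pool. It follows that

$$\mathbb E[f_r]=2s\Big(\tfrac14-\mathbb E\big[(\bar p_r-\tfrac12)^2\big]\Big)\ge\frac{7s}{32}\ge\frac s5.$$

Taking expectations in (4) for the final bank gives $\mathbb E[p_t]\ge\frac12+A_hs/5$. Each bit of that bank equals 1 with probability $\mathbb E[p_t]$. □

### 3.2 Assembling the Optimum

Once the bias is constant we use the *tripling gadget*

$$(x\otimes y)\otimes(x\otimes y),$$

in which the two inner matings are performed separately. It has size 3 and workspace 2. If a mating has error $\delta$, the tripling gadget has error

$$\delta^2+2\delta(1-\delta)\delta=3\delta^2-2\delta^3.\tag{7}$$

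Iterating this map drives any $\delta<\frac12$ to zero. Combining the two gadgets gives our main construction.

**THEOREM 4.** *Let $0<s\le\frac14$, and let $h$ be an integer with $2\le h\le\log_2(1/s)$. There is a pedigree with*

$$\text{population }\ O\big(h^2\log(1/s)+\log n\big)\qquad\text{and size }\ O\big(s^{-2-10/h}(\log n)^{\log_23}\big)$$

*that outputs the all ones string with probability at least $1-1/n$ on every problem with bias at least $s$. The implied constants are absolute.* ◇

PROOF. We first reach a constant bias. Put $s_0=s$. As long as $s_i\le1/160$, let $h_i$ be the largest integer in $[1,h]$ with $A_{h_i}s_i\le\frac14$, and put $s_{i+1}=A_{h_i}s_i/5$. Such an integer exists because $A_1=3$.

We have $A_{j+1}\le8A_j$ for all $j$. So if $h_i<h$, then $A_{h_i}s_i>1/32$, whence $s_{i+1}>1/160$ and the process stops. If $h_i=h$, then $s_{i+1}\ge2^hs_i$, because $A_h\ge5\cdot2^h$ for $h\ge2$. The number of rounds is therefore

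$$r\le1+\frac{\log_2(1/s)}h.$$

Substitute the gadget built so far into the nested-lines gadget of the next round, and repeat. By Theorems 2 and 3, the result turns $s$ into $1/160$. (If $r=0$, a single mating serves.) Its workspace is $O(rh^3+1)=O(h^2\log(1/s))$, and its size is at most

$$\prod_{i<r}32A_{h_i}^2=800^r\,(s_r/s)^2=O\big(s^{-2-10/h}\big),$$

since $800<2^{10}$.

A constant number of triplings now gives a gadget $T_0$ with error at most $1/12$. Let $T_{i+1}$ be the tripling of $T_i$. By equation (7), the error of $T_i$ is at most

$$\delta_i=\tfrac13\,4^{-2^i}.\tag{8}$$

The gadget $T_i$ makes $3^i$ calls of $T_0$ and needs $2i$ further registers.

Finally we combine founders in a complete binary tree, each result replacing one of its inputs. Suppose two independent bits are each 0 with probability at most $q$. A gadget with error at most $\delta$ then returns 0 with probability at most $q^2+2q\delta$. Three levels of $T_0$ take $q$ from $\frac12$ to $\frac13$, then $\frac16$, then $\frac1{18}\le\delta_0$.

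Let $\ell=\lceil\log_2\log_2n\rceil$, and use $T_0,\dots,T_{\ell-1}$ on the next $\ell$ levels. Since $3\delta_i^2=\delta_{i+1}$, the root is 0 with probability at most $\delta_\ell\le n^{-2}$. The tree has $8\cdot2^\ell\le16\log_2n$ founders, and its number of calls of $T_0$ is

$$7\cdot2^\ell+\sum_{i<\ell}2^{\ell-1-i}3^i\le8\cdot3^\ell=O\big((\log n)^{\log_23}\big).$$

Theorem 2(a) completes the proof. □

### 3.3 Backcrossing

To make the workspace small compared with the number of founders, we need arbitrarily large amplification from a fixed number of registers. Repeated backcrossing provides it, at a much greater cost in time.

**THEOREM 5.** *Fix $0<\varepsilon\le1$ and $\gamma>0$. There is a pedigree with population at most $(1+\varepsilon)\log_2n$ and size polynomial in $n$ that outputs the all ones string with probability $1-O(n^{-\varepsilon/2})$ on every problem with bias at least $n^{-\gamma}$. The degree of the polynomial depends on $\varepsilon$ and $\gamma$.* ◇

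PROOF. Fix an integer $j\ge8$. Let $C(x,y)$ be the result of starting from $z=y$ and performing $z\leftarrow x\otimes z$ a total of $j$ times. The *backcross gadget* performs $2^{j+1}$ rounds of the simultaneous replacement

$$(x,y)\leftarrow\big(C(x,y),\,C(y,x)\big)$$

and then outputs $x\otimes y$. It has workspace 4, and its size depends only on $j$.

Consider the one-site model with $js\le\frac12$. Then $C(0,1)=1$ with probability $\alpha=(\frac12+s)^j$, and $C(1,0)=0$ with probability $\beta=(\frac12-s)^j$. In each round an unequal pair becomes $(1,1)$ with probability $\alpha(1-\beta)\ge2^{-j-1}$, becomes $(0,0)$ with probability $\beta(1-\alpha)$, and otherwise stays unequal. So the pair ends equal with probability at least $1-1/e>\frac12$. Given that it does, the probability of $(1,1)$ exceeds that of $(0,0)$ by

$$\frac{\alpha-\beta}{\alpha+\beta-2\alpha\beta}\ge\frac{\alpha-\beta}{\alpha+\beta}=\tanh\big(j\operatorname{artanh}(2s)\big)\ge\tanh(2js)\ge js.$$

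If the pair ends unequal, the last mating still favours 1. Hence the gadget turns $s$ into $js/4$.

Starting from $s=n^{-\gamma}$, substitute the gadget into itself until the bias exceeds $1/(2j)$. This takes $r\le\gamma\log_2n/\log_2(j/4)$ levels. Choose the constant $j$ so large that the workspace $4r$ is at most $\frac\varepsilon4\log_2n$. The size is exponential in $r$, and so polynomial in $n$. By (7) and (8), a further $O(\log\log n)$ triplings reduce the error to $n^{-2}$.

Use this gadget to combine $F=\lceil(1+\varepsilon/2)\log_2n\rceil$ founders one at a time. In the one-site model, the output is 0 only if every founder is 0 or some call errs. This has probability at most $2^{-F}+Fn^{-2}$, and Theorem 2(a) gives the success probability. The population is $F+4r+O(\log\log n)\le(1+\varepsilon)\log_2n$. □

## 4. ONEMAX WITH NOISE

An evaluation of $x$ now returns $\|x\|+\eta$, where $\eta$ is drawn afresh from a fixed distribution. We say the noise has *scale $\sigma$* if some interval of length $4\sigma$ contains $\eta$ with probability at least $\frac34$. By Chebyshev's inequality, this covers all noise of variance at most $\sigma^2$. It also covers heavy-tailed noise such as the Cauchy distribution.

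### 4.1 Solving the Problem with Few Strings

It remains only to bound the bias. For Gaussian noise of variance $n$, a bound of the required order is given in [11]. A collision argument extends it to all noise distributions.

**THEOREM 6.** *Let $\sigma\ge0$ and $N=n+\sigma^2$, and fix $0<\varepsilon\le1$. There are pedigrees that output the optimum of onemax under every noise distribution of scale $\sigma$, with the following guarantees.*

1. *Population $O(\log^3N)$, with $O(N(\log n)^{\log_23})$ evaluations and success probability at least $1-1/n$.*
2. *Population $O(\varepsilon^{-2}\log N)$, with $O(N^{1+\varepsilon})$ evaluations and success probability at least $1-1/n$.*
3. *If $\sigma$ is polynomially bounded in $n$, population at most $(1+\varepsilon)\log_2n$, with polynomially many evaluations and success probability $1-O(n^{-\varepsilon/2})$.* ◇

PROOF. Suppose the parents differ at $d$ sites, one of which is $i$. The observed fitness of the child with the 1 at site $i$, minus that of its sibling, is $1+S+\eta-\eta'$, where $S$ is a sum of $d-1$ independent fair signs. This child survives with probability

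$$\tfrac12+\tfrac12\,\mathbb E\big[\operatorname{sign}(1+S+\eta-\eta')\big],\tag{9}$$

where $\operatorname{sign}(0)=0$.

Let $U$ be the sum of $\eta$ and $\lfloor(d-1)/2\rfloor$ fair signs, let $U'$ be an independent copy, and put $D=U-U'$. Since $D$ is symmetric, $\mathbb E[\operatorname{sign}(a+D)]\ge\mathbb P(|D|<a)$ for all $a\ge0$. If $d$ is odd, the argument of the sign in (9) is distributed as $1+D$. If $d$ is even, it is distributed as an equal mixture of $D$ and $2+D$. In both cases the bias is at least $\frac14\mathbb P(|D|<1)$.

By Chebyshev's inequality and the definition of scale, $U$ lies in some interval of length $4(\sqrt n+\sigma)$ with probability at least $\frac12$. Cover this interval by at most $5(\sqrt n+\sigma)$ disjoint half-open unit intervals $I$. The Cauchy–Schwarz inequality gives

$$\mathbb P(|D|<1)\ge\sum_I\mathbb P(U\in I)^2\ge\frac1{20(\sqrt n+\sigma)}.$$

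The problem therefore has bias at least $s=1/(120\sqrt N)$.

Part 1 is Theorem 4 with $h=\lfloor\log_2(1/s)\rfloor$. Part 2 is Theorem 4 with $h=\lceil6/\varepsilon\rceil$. Part 3 follows from Theorem 5. □

Since $\log_23<1.59$, taking $\sigma^2=n$ gives the upper bounds stated in the abstract.

### 4.2 Limits for All Pedigrees

From now on the noise is Gaussian with variance $\sigma^2\ge1$. The variable $S+\eta-\eta'$ in (9) is symmetric, with density at most $1/(2\sqrt\pi\sigma)$. The bias at any site therefore equals $\frac12\mathbb P(|S+\eta-\eta'|<1)$, which is at most

$$b=\frac1{3\sigma}.\tag{10}$$

Standard arguments now show that the population in part 3 of Theorem 6, and the run time in part 1, are close to optimal.

**THEOREM 7.** *On onemax with Gaussian noise of variance $\sigma^2\ge1$, a pedigree with population $P$ outputs the optimum with probability at most $\exp(-n2^{-P})$. A pedigree that does so with probability at least $\frac34$ has size $\Omega(n+\sigma^2)$.* ◇

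PROOF. Success requires every site to carry a 1 in some founder, which has probability $(1-2^{-P})^n\le\exp(-n2^{-P})$.

Let $m$ be the size. If survivors were chosen by fair coins, the output would be uniformly random. Selection at most doubles the probability of each outcome of a mating. So the success probability is at most $2^{m-n}$, which gives $m\ge n-1$.

By (10) and the proof of Theorem 2 with its inequalities reversed, the first site of the output is 1 with probability at most $1-q(b)$. The one-site model is a function of the founders and $m$ coins, and $q(0)=\frac12$. Equation (1) then gives $\frac14\le b\sqrt{2m}$, so $m\ge9\sigma^2/32$. □

### 4.3 Balanced Schemes

A *generational scheme* starts from $P$ founders and forms each generation by $P$ matings between members of the previous one. We call it *balanced* if, given the past, each member fills two of the $2P$ parent places in expectation. The choice of pairs may depend on the strings and on earlier evaluations. The PCEA of [11] is balanced, as is a scheme in which each vertex of a regular graph mates with a random neighbour.

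We call the scheme *strictly balanced* if each member fills exactly two places and all pairs are chosen before the run. These pairs may change arbitrarily from one generation to the next.

**THEOREM 8.** *Consider onemax with Gaussian noise of variance $\sigma^2\ge1$.*

*(a) A balanced scheme ever reaches a generation consisting entirely of optimal strings with probability at most $1/(1+e^{-2P/\sigma})$. For this probability to be at least $1-1/n$, it needs $P\ge\frac\sigma2\log(n-1)$.*

*(b) For every $\gamma>0$ there is a $c>0$ with the following property. If $\sigma\le n^\gamma$ and $P\le c\sigma\log n$, a strictly balanced scheme creates an optimal child within its first $m$ matings with probability at most $me^{-\sqrt n/2}$.* ◇

PROOF. With $b$ as in (10), put

$$\lambda=\Big(\frac{1-2b}{1+2b}\Big)^2,\qquad\rho=1-\lambda.$$

For $\sigma\ge1$ we have $\sqrt\lambda\ge e^{-2/\sigma}$ and $1/(2\sigma)\le\rho\le3/\sigma$. Also $(\frac12-b)+(\frac12+b)\lambda=\sqrt\lambda$. So if the parents have bits $y$ and $y'$ at some site, the survivor's bit $Y$ satisfies

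$$\mathbb E[\lambda^Y]\ge\lambda^{(y+y')/2},\tag{11}$$

with equality in the one-site model with bias $b$.

(a) Let $M_t$ be the number of ones at the first site in generation $t$. Given the pairs, the matings are independent, so we can multiply (11) over them. Averaging over the pairs, balance and Jensen's inequality show that $\lambda^{M_t}$ is a bounded submartingale. Jensen's inequality also gives $\mathbb E[\lambda^{M_0}]\ge\lambda^{P/2}$.

Let $\theta$ be the probability that $M_t$ reaches the absorbing value $P$. Then $\lambda^{P/2}\le\theta\lambda^P+1-\theta$, and so

$$\theta\le\frac1{1+\lambda^{P/2}}\le\frac1{1+e^{-2P/\sigma}}.$$

(b) Fix the pedigree and one of its matings. Let $W$ be the set of parents of that mating, lying in generation $t$. We first work in the one-site model with bias $b$, where $\lambda^{M_t}$ is now a martingale.

This model can be generated as follows. Link each child to its first parent with probability $\frac12-b$, to its second with probability $\frac12-b$, and to both with probability $2b$. A bit is 1 exactly when a chain of links leads from it to a founder with a 1. For a subset $V$ of generation $t$, let $\mathcal A(V)$ be the set of founders reached from $V$.

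Choose $V$ by including each member independently with probability $\rho$, independently of the links. For any set $Q$ of founders, starting the model with ones exactly on $Q$ gives

$$\mathbb P\big(\mathcal A(V)\cap Q=\emptyset\big)=\mathbb E[\lambda^{M_t}]=\lambda^{|Q|}.$$

By inclusion–exclusion, $\mathcal A(V)$ contains each founder independently with probability $\rho$. The event $W\subseteq V$ has probability at least $\rho^2$, is independent of the links, and implies $\mathcal A(W)\subseteq\mathcal A(V)$. With $K=\lceil\frac12\log_2n\rceil$ we obtain

$$\mathbb P\big(|\mathcal A(W)|\ge K\big)\le\rho^{-2}\Big(\frac{e\rho P}K\Big)^K\le4n^{2\gamma}(6ec)^K\le\tfrac12,$$

provided $c$ is small enough in terms of $\gamma$. With fair founders, all members of $W$ are therefore 0 with probability at least $\frac12\,2^{-(K-1)}\ge1/(2\sqrt n)$.

We now return to $n$ sites. View the scheme as a pedigree on $2P$ registers. Define increasing functions $\varphi$ by the recursion (2) with bias $b$, ending with the indicator that some member of $W$ holds a 1.

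On the $d$ sites where two parents differ, their survivor takes the value $x$ with probability

$$2^{1-d}\,\Phi\Big(\frac{2\|x\|-d}{\sqrt2\,\sigma}\Big),$$

where $\Phi$ is the standard normal distribution function. As $\Phi$ is log-concave, Theorem 1 applies. Together with (10), it shows that the product of $\varphi$ over the $n$ sites is a supermartingale. The sites are initially independent, so the probability that $W$ contains a 1 at every site is at most

$$\Big(1-\frac1{2\sqrt n}\Big)^n\le e^{-\sqrt n/2}.$$

Unless this happens, neither child is optimal. A union bound over the $m$ matings finishes the proof. □

## 5. CONCLUSION

On onemax with Gaussian noise of variance $n$, the population that paired crossover needs depends strongly on its pedigree. Balanced generational schemes need of order $\sqrt n\log n$ strings to converge with probability $1-1/n$. An unrestricted pedigree needs only $O(\log^3n)$ strings for a run time within a factor $O(\log^{1.59}n)$ of the best possible for any pedigree, and only $(1+\varepsilon)\log_2n$ strings for a polynomial run time.

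Averaging remains essential, but the strings being averaged need not exist at the same time. In the nested-lines gadget, a stored bank founds several lines in turn, and their results are pooled into a bank no larger than the original. A balanced scheme cannot imitate this, because it gives each string the same expected share in every later generation.

The constants in our constructions are large, and we make no claim about performance at practical string lengths. The main question left open is the exact trade-off between population and run time. We do not know whether $O(\log n)$ strings are compatible with $n^{1+o(1)}$ evaluations, or whether the exponent 3 in Theorem 6 can be lowered.
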